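# Gaussian Process Inference from $K$ Minibatches of Size $m$: Optimal Rates and a Sharp Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known guarantees for minibatch stochastic gradient descent (SGD) on Gaussian process (GP) hyperparameters contain an error term that depends on the minibatch size $m$ and does not decrease with the number of iterations $K$. We ask what $K$ minibatches of size $m$ can achieve when the sampling scheme and the minibatch loss may both be chosen freely. For the signal variance of a Matérn process of smoothness $\nu$, observed with noise at $n$ points of $[0,1]^D$, we prove that the best mean squared error of any sum of minibatch statistics is of order
$$(Km^2)^{-\frac{D}{4\nu+D}}+\min\{Km,n\}^{-\frac{D}{2\nu+D}}.$$
An SGD algorithm on locally detrended minibatches attains this rate. A constant minibatch size therefore suffices for the full-likelihood rate, and the number of epochs required is of order $\max\{1,n^{2\nu/(2\nu+D)}/m\}$. Detrending also removes the error floor from likelihood-based SGD. For minibatches of two points we find the exact asymptotic variance, which is given by the best constant in a Gagliardo–Nirenberg inequality.

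## 1 Introduction

Gaussian processes are standard models in regression and spatial statistics, but one evaluation of their likelihood takes $O(n^3)$ operations. Chen et al. (2021) showed that the hyperparameters can be trained by SGD on the likelihoods of small minibatches. For sufficiently smooth Matérn kernels they bound the squared error of the noise variance by $O(K^{-1}+m^{-1/2+\varepsilon})$. They attribute the second term to correlation between minibatches. They give no guarantee for the Matérn signal variance.

It is not clear from this analysis whether an error floor is the price of reading only $m$ responses at a time, or a feature of one particular gradient. If the floor can be removed, one would also like to know how minibatch size trades against iterations. With independent samples the natural measure is the number $Km$ of responses processed.

In this paper we answer both questions for the signal variance. The floor can be removed. The right measure for small minibatches is $Km^2$, which counts the *pairs* of responses that meet in a minibatch. Below a critical minibatch size, doubling $m$ divides the required number of iterations by about four.

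### 1.1 Main Contributions

- **A lower bound for every sampling scheme and every minibatch statistic.** Theorem 3.1 bounds the information in any sum of $K$ functions of $m$ responses each, for arbitrary inputs. It applies to composite likelihoods, to the linearized error of SGD with any mean-zero gradient, and to estimators that are such sums up to a second-order remainder.
- **Matching convergence guarantees.** An SGD algorithm attains the bound in every regime of $(K,m,n)$, for all $\nu$ and $D$ (Theorem 3.2). SGD on the restricted likelihood of local minibatches recovers both variances with $m$ fixed (Theorem 3.3).
- **A sharp constant.** Theorem 3.4 gives the smallest asymptotic variance obtainable from a given number of pairs. For the exponential kernel on an interval, it equals that of the two-scale estimator of Zhang et al. (2005).

### 1.2 Related Work

- **Full likelihood.** The mean squared error $n^{-D/(2\nu+D)}$ appears in Chen et al. (2000) and Tang et al. (2021). Castruccio (2026) gives a general efficiency theory that includes the corresponding information bound. This is our benchmark, and we do not claim it as new.
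- **Subsampled and composite likelihoods.** Liang et al. (2013) apply stochastic approximation to uniform subsamples. Stein et al. (2004) give a restricted version of the likelihood of Vecchia (1988) and observe that distant conditioning points help. Bachoc et al. (2019) study pairwise likelihoods without noise. These works analyze particular losses. We know of no earlier bound in this model that covers all losses and all subsets.
- **Quadratic variations.** Removing local polynomials to decorrelate a Gaussian process is classical (Istas and Lang, 1997). With noise, the estimators of Loh and Sun (2023) and Li et al. (2024) sum $O(n)$ terms of bounded size, and their guarantees on squared error are at best about $n^{-D/(4\nu+D)}$. Theorem 3.1 shows that no estimator of this form can improve that exponent.

Our least squares loss is a split-sample variant of the inversion-free equations of Anitescu et al. (2017) and Keshavarz et al. (2019). Its analysis uses the variance decomposition for incomplete U-statistics (Blom, 1976). The lower bound draws on the score-projection view of composite likelihood (Lindsay, 1988) and on the van Trees argument (Gill and Levit, 1995).

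### 1.3 Organization

Section 2 describes the model and the algorithms. Section 3 states the guarantees. Section 4 gives the key lemmas and proves the matching rates. Sections 5 and 6 contain open problems and conclusions, and the appendices contain the remaining proofs.

## 2 Problem Setup

**Notation.** We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the $\ell_1$, $L^1$ or total variation norm. The Fourier transform is $\hat g(\omega)=\int g(x)e^{-i\omega\cdot x}dx$. Matrices indexed by a subset of the data are padded with zeros when needed. Constants $c,C>0$ depend only on $\nu,D,\kappa,\theta_{\min},\theta_{\max}$ and, in upper bounds, on the constant in Assumption 3.1.

For fixed inputs $x_1,\dots,x_n\in[0,1]^D$ we observe
$$y_i=f(x_i)+\epsilon_i,\qquad f\sim\mathcal{GP}(0,\theta_1k_0),\qquad \epsilon_i\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\theta_2),$$
with noise independent of $f$. The parameter $\theta$ lies in $\Theta=[\theta_{\min},\theta_{\max}]^2$, where $0<\theta_{\min}<\theta_{\max}$, and its true value is $\theta^*$. The Matérn kernel $k_0$ is known. With $s=\nu+D/2$,
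$$k_0(u)=\frac{\kappa^{2\nu}}{\Gamma(\nu)}\int_0^\infty\tau^{\nu-1}e^{-\kappa^2\tau}e^{-|u|^2/(4\tau)}d\tau,\qquad \hat k_0(\omega)=\frac{c_0}{(\kappa^2+|\omega|^2)^{s}},\tag{1}$$
where $c_0=(4\pi)^{D/2}\kappa^{2\nu}\Gamma(s)/\Gamma(\nu)$.

Let $\mathbf K=(k_0(x_i-x_j))_{ij}$ and $\boldsymbol\Sigma=\theta_1\mathbf K+\theta_2\mathbf I$. For symmetric $\mathbf W$, the form $\mathbf y^\top\mathbf W\mathbf y$ has mean $\theta_1\operatorname{tr}(\mathbf{WK})+\theta_2\operatorname{tr}\mathbf W$ and variance
$$2\|\boldsymbol\Sigma^{1/2}\mathbf W\boldsymbol\Sigma^{1/2}\|_F^2=2\theta_1^2\operatorname{tr}(\mathbf{WKWK})+4\theta_1\theta_2\operatorname{tr}(\mathbf{WKW})+2\theta_2^2\|\mathbf W\|_F^2.\tag{2}$$
All three terms are nonnegative.

### 2.1 Minibatch Statistics

A **$(K,m)$-statistic** is a sum
$$T=\sum_{k=1}^K\psi_k(\mathbf y_{\xi_k}),\qquad \xi_k\subset\{1,\dots,n\},\quad|\xi_k|\le m,$$
of arbitrary square-integrable functions. The sets $\xi_k$ and functions $\psi_k$ may depend on all the inputs, and on auxiliary randomness independent of $\mathbf y$.

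A weighted sum of $K$ stochastic gradients at a fixed parameter has this form. So does the output of SGD with gradients $\mathbf H_k\theta-\psi_k(\mathbf y_{\xi_k})$, where $\mathbf H_k$ does not involve $\mathbf y$. This remains true with momentum, preconditioning or iterate averaging whose coefficients do not involve $\mathbf y$.

### 2.2 Sampling Methods and Algorithms

Let $L$ be the smallest integer larger than $\nu+D/4$. A **contrast** is a finite signed measure that annihilates polynomials of degree less than $L$. We identify a vector $\mathbf a$ with the measure $\sum_ia_i\delta_{x_i}$. Let $\mathbf Q_\xi$ be the orthogonal projection onto the contrasts supported on $\xi$. Thus $\mathbf Q_\xi\mathbf y_\xi$ is the residual of a polynomial fit.

For an integer $1/r$, divide $[0,1]^D$ into **cells** of side $r$. Divide each cell into $R^D$ equal cubes called **strata**, where $R$ is the constant in Lemma 4.3. In each stratum fix a **pool** of $N$ inputs, with $N$ given in Section 3. Draws within an iteration are uniform without replacement, and iterations are independent.

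> **Algorithm 1: Cross-covariance SGD.** Input: $r$ and integers $p,b$. For $k=1,\dots,K$:
>
> 1. Draw $b$ cells. In each of them draw two disjoint sets $\xi',\xi''$, each with $p$ pool points from every stratum.
> 2. In each of these cells let $\mathbf M=\mathbf Q_{\xi'}\mathbf K_{\xi'\xi''}\mathbf Q_{\xi''}$. Let $Y_k$ be the average over the $b$ cells of $\mathbf y_{\xi'}^\top\mathbf M\mathbf y_{\xi''}/\|\mathbf M\|_F^2$.
> 3. Set $\theta_1^{(k)}=\theta_1^{(k-1)}-k^{-1}(\theta_1^{(k-1)}-Y_k)$.

This is SGD on the loss $\|\mathbf Q_{\xi'}\mathbf y_{\xi'}\mathbf y_{\xi''}^\top\mathbf Q_{\xi''}-\theta_1\mathbf M\|_F^2/(2\|\mathbf M\|_F^2)$. Its minibatch size is $m_0pb$, where $m_0=2R^D$.

> **Algorithm 2: Restricted likelihood SGD.** Input: $r$, $m=pR^D$, $\alpha_1>0$ and $\theta^{(0)}\in\Theta$. For $k=1,\dots,K$:
>
> 1. Draw one cell, and a set $\xi$ with $p$ pool points from each of its strata.
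> 2. Compute the gradient $(G_1,G_2)$ at $\theta^{(k-1)}$ of the negative log-likelihood of $\mathbf Q_\xi\mathbf y_\xi$.
> 3. Let $\theta^{(k)}$ be the projection onto $\Theta$ of $\theta^{(k-1)}-\frac{\alpha_1}{k}\big(G_1/(mr^{2\nu})^2,\ G_2/m\big)$.

## 3 Theoretical Guarantees

The rates are expressed through
$$\gamma=\frac{D}{4\nu+D},\qquad J=\min\Big\{(Km^2)^{\gamma},\ (Km)^{\frac D{2\nu+D}},\ n^{\frac D{2\nu+D}}\Big\}.$$
The algorithms need one assumption. The lower bound does not.

**Assumption 3.1 (No sparse regions).** Every open axis-parallel cube in $[0,1]^D$ of side $h\ge n^{-1/(2\nu+D)}$ contains at least $c_1nh^D$ inputs.

**Remark 3.1.** For i.i.d. inputs with a density bounded below, Chernoff's bound on a grid gives Assumption 3.1 with probability at least $1-Cn\exp(-cn^{2\nu/(2\nu+D)})$.

We take $N=\lfloor c_1n(r/R)^D\rfloor$ and call $r$ **admissible** if $nr^{2\nu+D}\ge C_1$. The constant $C_1\geq1$ is fixed so large that, for admissible $r$, the pools exist and $N\ge2r^{-2\nu}$.

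### 3.1 A Lower Bound for All Minibatch Statistics

**Theorem 3.1 (Information in $K$ minibatches).** Fix any inputs and any sets $\xi_1,\dots,\xi_K$ of size at most $m$.

1. Every $(K,m)$-statistic $T$ on these sets satisfies, for all $\theta\in\Theta$,
$$(\partial_{\theta_1}\mathbb E_\theta T)^2\le CJ\operatorname{Var}_\theta T.\tag{3}$$
2. Let $T$ be any square-integrable function of the responses in $\bigcup_k\xi_k$. Let $d_\theta(T)$ be its $L^2(\mathbb P_\theta)$ distance from the $(K,m)$-statistics on these sets. Then
$$\sup_{\theta\in\Theta}\big\{\mathbb E_\theta(T-\theta_1)^2+d_\theta(T)\big\}\ge c/J.$$
This holds even if $\theta_2$ is known. It also holds for randomized methods, with both terms averaged over the auxiliary randomness.

Part 2 gives the risk bound $c/J$ for $(K,m)$-statistics. Up to a constant, it gives the same bound for any estimator whose nonadditive remainder is of the order of its mean squared error.

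**Remark 3.2 (Nonlinear SGD).** Let $g_k(\theta;\mathbf y_{\xi_k})$ be any gradients with $\mathbb E_\theta g_k(\theta)=0$, regular enough to differentiate this identity. Put $\mathbf H_k=\mathbb E_{\theta^*}\nabla g_k(\theta^*)$. With step size matrices $\mathbf A_k$, the linearized error obeys
$$\mathbf e_k=(\mathbf I-\mathbf A_k\mathbf H_k)\mathbf e_{k-1}-\mathbf A_kg_k(\theta^*).$$
The Jacobian of $\theta\mapsto\mathbb E_\theta g_k(\theta^*)$ at $\theta^*$ is $-\mathbf H_k$. By induction, that of $\mathbb E_\theta\mathbf e_K$ is $\mathbf I-\boldsymbol\Psi$, where $\boldsymbol\Psi=(\mathbf I-\mathbf A_K\mathbf H_K)\cdots(\mathbf I-\mathbf A_1\mathbf H_1)$. So (3) gives $\operatorname{Var}(e_{K,1})\ge c(1-\Psi_{11})^2/J$. Once the iteration has forgotten its starting point, its linearized error has variance at least $c/J$.

**Remark 3.3 (Composite likelihoods).** In the same way, a composite likelihood with $K$ terms of size $m$ has sandwich variance at least $c/J$, whatever the signs of its weights. A Vecchia likelihood for the responses has $K=n$. For every ordering and all conditioning sets, its sandwich variance can therefore have the full-likelihood order only if $m\ge cn^{\nu/(2\nu+D)}$.

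### 3.2 Matching Convergence Guarantees

**Theorem 3.2 (Optimal SGD).** Under Assumption 3.1, let $m\ge m_0$ and $J\ge C$. Run Algorithm 1 with
$$\frac1r=\big\lfloor C_1^{-\frac1{2\nu+D}}J^{1/D}\big\rfloor,\qquad p=\Big\lfloor\min\Big\{\frac m{m_0},r^{-2\nu}\Big\}\Big\rfloor,\qquad b=\Big\lfloor\min\Big\{\frac m{m_0p},r^{-D}\Big\}\Big\rfloor.$$
Then $\theta_1^{(K)}$ is an unbiased $(K,m)$-statistic and $\mathbb E(\theta_1^{(K)}-\theta_1^*)^2\le C/J$.

**Corollary 3.1 (Minimax rate).** Under Assumption 3.1, for all $K\ge1$ and $2\le m\le n$,
$$\inf_{T}\sup_{\theta\in\Theta}\mathbb E_\theta(T-\theta_1)^2\asymp(Km^2)^{-\frac D{4\nu+D}}+\min\{Km,n\}^{-\frac D{2\nu+D}},$$
where $T$ ranges over $(K,m)$-statistics. The number of epochs $Km/n$ that is necessary and sufficient for the rate $n^{-D/(2\nu+D)}$ is of order $\max\{1,n^{2\nu/(2\nu+D)}/m\}$.

For example, when $\nu=3/2$ and $D=2$, minibatches of constant size need of order $n^{3/5}$ epochs. A bounded number of epochs requires $m$ of order at least $n^{3/5}$.

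The floor also disappears if we keep a likelihood gradient.

**Theorem 3.3 (Restricted likelihood SGD).** Under Assumption 3.1, let $r$ be admissible, $m\ge C$, $\alpha_1\ge C$, and $t:=mr^{2\nu}\le1$. Put $K'=\min\{K,n\}$. Algorithm 2 satisfies
$$\mathbb E(\theta_1^{(K)}-\theta_1^*)^2+t^{-2}\,\mathbb E(\theta_2^{(K)}-\theta_2^*)^2\le C'\Big(r^D+\frac1{K't^2}\Big),$$
where $C'$ also depends on $\alpha_1$.

**Remark 3.4.** Take $1/r=\lceil(K'm^2)^{1/(4\nu+D)}\rceil$. The conditions on $r$ hold when $K'\ge m^{D/(2\nu)}$ and $K'm^2\le cn^{(4\nu+D)/(2\nu+D)}$. The two mean squared errors are then $O((K'm^2)^{-\gamma})$ and $O(1/K')$. Both tend to zero as $K,n\to\infty$ with $m$ fixed. For $K\le n$, the first matches the rate in Corollary 3.1.

### 3.3 The Sharp Constant

Let $\mathcal F$ consist of the real $\phi\in L^2(\mathbb R^D)$ for which $|\omega|^{2s}\hat\phi$ is the Fourier transform of a finite signed measure, written $(-\Delta)^s\phi$. Let $\Lambda$ be the best constant in the Gagliardo–Nirenberg inequality
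$$|\phi(0)|\le\Lambda\,\|\phi\|_2^{1-\gamma}\,\|(-\Delta)^s\phi\|_1^{\gamma},\qquad\phi\in\mathcal F.$$
Since $2s>D$, we have $\|\hat\phi\|_1\le C(\|\phi\|_2+\|(-\Delta)^s\phi\|_1)$. So $\phi$ is continuous, and scaling shows that $\Lambda$ is finite.

Fix $\theta$. Let $V(P)$ be the infimum of $\operatorname{Var}_\theta T$ over all finite input sets in $[0,1]^D$ and all nonrandomized $(P,2)$-statistics that are locally unbiased, meaning $\nabla_\theta\mathbb E_\theta T=(1,0)$ at $\theta$.

**Theorem 3.4 (Sharp constant).** As $P\to\infty$,
$$P^\gamma V(P)\to V_*:=\frac1{\Lambda^2}\Big(\frac{2\theta_1^2}{1-\gamma}\Big)^{1-\gamma}\Big(\frac{\theta_2^2}{\gamma c_0^2}\Big)^\gamma.$$
For $m\ge2$, every nonrandomized locally unbiased $(K,m)$-statistic has variance at least $V\big(K\binom m2\big)$. For $D=1$ and $k_0(u)=e^{-\kappa|u|}$, we have $\Lambda^3=3/8$ and $V_*=(48\,\theta_1^4\theta_2^2/\kappa^2)^{1/3}$.

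**Remark 3.5.** In the last case $f$ has diffusion coefficient $\sigma^2=2\kappa\theta_1$. With $P=2n$, the optimal variance for $\sigma^2$ is asymptotically $(96\sigma^8\theta_2^2/n)^{1/3}$. The two-scale estimator of Zhang et al. (2005) uses about $2n$ pairs and has asymptotic variance $n^{-1/3}(8\theta_2^2a^{-2}+\frac43a\sigma^4)$, where $a$ is a tuning constant. Its minimum over $a$ is exactly this value.

## 4 Proof Overview

- **Lower bound.** Only the quadratic part of a statistic carries information about $\theta_1$, and its matrix has at most $Km^2$ nonzero entries. Scales above $r$ contain $O(r^{-D})$ degrees of freedom. Scales below $r$ change each covariance by $O(r^{2\nu})$. The information is therefore $O(r^{-D}+Km^2r^{4\nu})$.
- **Upper bound.** After detrending, different cells are nearly uncorrelated, and a minibatch inside one cell has information of order $m^2r^{4\nu}$. The same two terms appear.

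### 4.1 Key Lemmas

These lemmas are proved in Appendix B.

**Lemma 4.1 (Covariance of contrasts).** Let $a,a'$ be contrasts supported in cells whose centres are at distance $\rho r$. Then
$$\Big|\iint k_0(x-x')\,a(dx)\,a'(dx')\Big|\le C\|a\|_1\|a'\|_1\,r^{2\nu}(1+\rho)^{2\nu-2L}.$$

**Lemma 4.2 (Block quadratic forms).** Let $\mathbf W$ be symmetric and block diagonal over the cells. Suppose each block involves at most $q$ inputs and each row is a contrast. Then
$$\operatorname{tr}(\mathbf{WKWK})\le C(qr^{2\nu})^2\|\mathbf W\|_F^2,\qquad\operatorname{Var}(\mathbf y^\top\mathbf W\mathbf y)\le C(1+qr^{2\nu})^2\|\mathbf W\|_F^2.$$

**Lemma 4.3 (Stratified minibatches).** There is an integer $R=R(\nu,D,\kappa)$ with the following property. Let $\xi',\xi''$ each have $p$ points in every stratum of one cell, where $\xi'=\xi''$ is allowed. Then the entries of $\mathbf I-\mathbf Q_{\xi'}$ are at most $C/p$ in absolute value, and $\mathbf M=\mathbf Q_{\xi'}\mathbf K_{\xi'\xi''}\mathbf Q_{\xi''}$ satisfies
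$$|M_{ij}|\le Cr^{2\nu},\qquad\|\mathbf M\|_F\ge cpr^{2\nu}.$$

**Lemma 4.4 (Reduction to sparse quadratic forms).** For every $\theta$ and every nonrandomized $(K,m)$-statistic $T$, there is a symmetric $\mathbf W$ supported on $\bigcup_k\xi_k\times\xi_k$ with
$$\nabla_\theta\mathbb E_\theta T=(\operatorname{tr}(\mathbf{WK}),\operatorname{tr}\mathbf W),\qquad\operatorname{Var}_\theta(\mathbf y^\top\mathbf W\mathbf y)\le\operatorname{Var}_\theta T.$$

### 4.2 Proof of Theorem 3.1

Delete the unused observations, leaving $n'\le\min\{Km,n\}$ of them.

*Splitting the kernel.* Place a regular tensor grid of $L^D$ nodes in each cell of side $r$. The error of Lagrange interpolation at a point of the cell is a contrast of bounded total variation. By Lemma 4.1, a process with covariance $k_0$ has conditional variance at most $Cr^{2\nu}$ everywhere, given its values at the nodes. The law of total covariance gives
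$$\mathbf K=\mathbf K_1+\mathbf K_2,\qquad\mathbf K_1,\mathbf K_2\succeq0,\qquad\operatorname{rank}\mathbf K_1\le Cr^{-D},\qquad|(\mathbf K_2)_{ij}|\le Cr^{2\nu}.$$
The matrices $\mathbf B_l=\boldsymbol\Sigma^{-1/2}\mathbf K_l\boldsymbol\Sigma^{-1/2}$ have eigenvalues in $[0,1/\theta_1]$. Hence
$$\|\mathbf B_1\|_F^2\le Cr^{-D},\qquad\|\mathbf B_2\|_F^2\le C\operatorname{tr}\mathbf K_2\le Cn'r^{2\nu}.$$

*Part 1.* Take $\mathbf W$ from Lemma 4.4. By Cauchy–Schwarz and (2),
$$|\operatorname{tr}(\mathbf{WK})|\le\|\boldsymbol\Sigma^{1/2}\mathbf W\boldsymbol\Sigma^{1/2}\|_F\|\mathbf B_1\|_F+Cr^{2\nu}\sqrt{Km^2}\,\|\mathbf W\|_F\le C\sqrt{(r^{-D}+Km^2r^{4\nu})\operatorname{Var}T}.$$
Choosing $1/r=\lceil(Km^2)^{1/(4\nu+D)}\rceil$ gives (3) with $(Km^2)^\gamma$ in place of $J$.

The score $S_1$ for $\theta_1$ has variance $\frac12\|\mathbf B_1+\mathbf B_2\|_F^2$. Choosing $1/r=\lceil n'^{1/(2\nu+D)}\rceil$ gives
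$$\operatorname{Var}S_1\le Cn'^{D/(2\nu+D)}.\tag{4}$$
Since $\partial_{\theta_1}\mathbb E_\theta T=\operatorname{Cov}(T,S_1)$, Cauchy–Schwarz supplies the other two terms of $J$.

*Part 2.* Because $D/(4\nu+2D)<\gamma$, inequality (4) implies $\sqrt{\operatorname{Var}S_1}\le CJ$. Project $T$ onto the closure of the $(K,m)$-statistics on the given sets. This space contains the constants, so the projection does not increase the variance. Applying (3) to the projection and Cauchy–Schwarz to the remainder gives
$$\partial_{\theta_1}\mathbb E_\theta T\le C\sqrt{J\operatorname{Var}_\theta T}+CJd_\theta(T).$$

Fix $\theta_2$. Let $\pi$ be a smooth density with compact support in $(\theta_{\min},\theta_{\max})$ and with $\int\pi'^2/\pi<\infty$. Let $\bar e$ and $\bar d$ be the $\pi$-averages of the mean squared error and of $d_\theta(T)$. Integration by parts gives
$$1=\int\pi\,\partial_{\theta_1}\mathbb E_\theta T\,d\theta_1+\int\pi'\,(\mathbb E_\theta T-\theta_1)\,d\theta_1\le C\sqrt{J\bar e}+CJ\bar d+C\sqrt{\bar e}.$$
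As $J\ge1$, we get $\bar e+\bar d\ge c/J$. This inequality can be averaged over auxiliary randomness. ∎

### 4.3 Proofs of Theorem 3.2 and Corollary 3.1

The chosen $r$ is admissible and satisfies $r^{-D}\asymp J$. Also $p,b\ge1$, $2p\le N$ and $m_0pb\le m$. The output is $\theta_1^{(K)}=K^{-1}\sum_kY_k$, a $(K,m)$-statistic.

Write $Y_k=\mathbf y^\top\mathbf W_k\mathbf y$ with $\mathbf W_k$ symmetric. This matrix has zero diagonal and is block diagonal over the cells, and its rows are contrasts. Since $\xi'$ and $\xi''$ are disjoint, $\mathbf y_{\xi'}^\top\mathbf M\mathbf y_{\xi''}$ has mean $\theta_1^*\|\mathbf M\|_F^2$. So $Y_k$ is unbiased for every minibatch.

Let $\bar{\mathbf W}=\mathbb E\mathbf W_1$. Given $\mathbf y$, the $Y_k$ are i.i.d. with mean $\mathbf y^\top\bar{\mathbf W}\mathbf y$. Hence
$$\mathbb E(\theta_1^{(K)}-\theta_1^*)^2\le\operatorname{Var}(\mathbf y^\top\bar{\mathbf W}\mathbf y)+K^{-1}\mathbb E(Y_1-\theta_1^*)^2.$$

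*First term.* By Lemma 4.3, the entries of $\mathbf W_1$ are at most $C/(bp^2r^{2\nu})$ in absolute value. Two distinct pool points of one cell are both drawn with probability at most $br^D(2p/N)^2$. Thus $|\bar W_{ij}|\le Cr^D/(N^2r^{2\nu})$. There are at most $CN^2r^{-D}$ nonzero entries, so $\|\bar{\mathbf W}\|_F^2\le Cr^D/(Nr^{2\nu})^2$. Since $Nr^{2\nu}\ge2$, Lemma 4.2 bounds the first term by $Cr^D$.

*Second term.* Lemma 4.3 gives $\|\mathbf W_1\|_F^2\le C/(bp^2r^{4\nu})$. Since $pr^{2\nu}\le1$, Lemma 4.2 bounds the second term by $C/(Kbp^2r^{4\nu})$. There are two cases.

- If $m/m_0\le r^{-2\nu}$, then $p\asymp m$ and $Kbp^2r^{4\nu}\ge cKm^2r^{4\nu}\ge cr^{-D}$.
- Otherwise $pr^{2\nu}\ge1/2$ and $Kb\ge c\min\{Kmr^{2\nu},r^{-D}\}\ge cr^{-D}$.

In both cases the last inequality follows from the definition of $J$. This proves Theorem 3.2.

For the corollary, the lower bound is Theorem 3.1. If $J$ is bounded, a constant estimator gives the upper bound. If $2\le m<m_0$, run Algorithm 1 with minibatch size $m_0$ for $\lfloor K/m_0^2\rfloor$ steps. Its output is a sum of at most $K$ multiples of products $y_iy_j$, so it is a $(K,2)$-statistic, and its risk is $O(1/J)$. The number of epochs follows by solving $J\asymp n^{D/(2\nu+D)}$ for $K$. ∎

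## 5 Open Problems

1. Theorem 3.1 is not a lower bound on running time. A method that stores partial sums of responses across minibatches and squares them later, as pre-averaging does (Jacod et al., 2009), is not a $(K,m)$-statistic. For nonlinear SGD we bound the linearized error, and the actual error when the remainder is of second order. Conditions on the gradient that guarantee such a remainder would be useful.
2. Theorem 3.4 lets the inputs be chosen and is sharp for $m=2$. We do not know the exact constant for $m\ge3$, or at the transition to the full-likelihood rate.
3. The algorithms use the known smoothness to choose $r$. The cost of adapting to an unknown $\nu$ remains open.

## 6 Conclusion

We determined how accurately a sum of $K$ minibatch statistics can estimate the Matérn signal variance. Small minibatches impose no error floor once they are drawn at a suitable scale and detrended. Their cost is a larger number of iterations, governed by the number of pairs of responses that the algorithm sees together.

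## Appendix A. Proofs of Theorems 3.3 and 3.4

### A.1 Proof of Theorem 3.3

For a minibatch $\xi$, put $\mathbf D_1=\mathbf Q_\xi\mathbf K_{\xi\xi}\mathbf Q_\xi$, $\mathbf D_2=\mathbf Q_\xi$ and $\mathbf W_l(\theta)=\frac12\mathbf D_l(\theta_1\mathbf D_1+\theta_2\mathbf I)^{-2}$. The gradient is
$$G_l=\sum_{j=1}^2H_{lj}(\theta_j-\theta_j^*)-U_l,\qquad H_{lj}=\operatorname{tr}(\mathbf W_l\mathbf D_j),\qquad U_l=\mathbf y^\top\mathbf W_l\mathbf y-\operatorname{tr}(\mathbf W_l\boldsymbol\Sigma^*),$$
where $\boldsymbol\Sigma^*$ is the true covariance. Lemma 4.3 gives $ct\le\|\mathbf D_1\|_F\le\operatorname{tr}\mathbf D_1\le Ct\le C$. So for $m\ge C$, uniformly in $\theta$ and $\xi$,
$$H_{11}\asymp t^2,\qquad0\le H_{12}=H_{21}\le Ct,\qquad H_{22}\asymp m.\tag{5}$$

*Uniform statistical error.* Let a bar denote the average over any fixed law of $\xi$. Every $\theta$-derivative of $\bar{\mathbf W}_l$ of order at most two lies between $-C\bar{\mathbf D}_l$ and $C\bar{\mathbf D}_l$ in the semidefinite order. If $-\mathbf B\preceq\mathbf A\preceq\mathbf B$, then $\|\mathbf A\|_F\le\|\mathbf B\|_F$, because $\operatorname{tr}[(\mathbf B-\mathbf A)(\mathbf B+\mathbf A)]\ge0$. The Sobolev embedding $H^2(\Theta)\subset C(\Theta)$ and (2) now give
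$$\mathbb E\sup_\Theta\bar U_l^2\le C\|\bar{\mathbf D}_l^{1/2}\boldsymbol\Sigma^*\bar{\mathbf D}_l^{1/2}\|_F^2\le C\operatorname{tr}(\bar{\mathbf D}_l\mathbf K\bar{\mathbf D}_l\mathbf K)+C\|\bar{\mathbf D}_l\|_F^2.\tag{6}$$
For a single minibatch, Lemma 4.2 bounds (6) by $Ct^2$ when $l=1$ and by $Cm$ when $l=2$. With (5), this yields
$$\mathbb E\sup_\Theta(G_1/t^2)^2\le C/t^2,\qquad\mathbb E\sup_\Theta(G_2/m)^2\le C.\tag{7}$$

Now take the sampling law of Algorithm 2. Then $\bar{\mathbf D}_l$ is the mean of $r^D$ times a block diagonal matrix with one minibatch in every cell. By convexity and Lemma 4.2, the trace in (6) is at most $Ct^4r^D$ for $l=1$ and $Ct^2mr^D$ for $l=2$.

A pool point is drawn with probability $r^Dp/N$, and two distinct points with probability at most $r^D(p/N)^2$. Also $Nr^{-D}\asymp n$ and $Nr^{2\nu}\ge2$. The entry bounds of Lemma 4.3 give
$$\|\bar{\mathbf D}_1\|_F^2\le Cr^{4\nu+D}\Big(\frac{p^2}N+\frac{p^4}{N^2}\Big)\le C\Big(\frac{t^2}n+t^4r^D\Big),\qquad\|\bar{\mathbf D}_2\|_F^2\le\frac{Cm^2}n.$$
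With $\delta=r^D+1/(nt^2)$, we conclude that
$$\mathbb E\sup_\Theta\bar U_1^2\le Ct^4\delta,\qquad\mathbb E\sup_\Theta\bar U_2^2\le Cm^2t^2\delta.\tag{8}$$

*Recursion.* Let $u_k=\mathbb E(\theta_1^{(k)}-\theta_1^*)^2$, $w_k=t^{-2}\mathbb E(\theta_2^{(k)}-\theta_2^*)^2$ and $\alpha_k=\alpha_1/k$. Let $\lambda>0$ be a constant lower bound for $H_{11}/t^2$ and $H_{22}/m$. Projection onto $\Theta$ increases neither coordinate error. Expand the squares and condition on $\mathbf y$ and the past minibatches. Then (5), (7), (8) and Young's inequality give
$$u_k\le(1-\lambda\alpha_k)u_{k-1}+C_2\alpha_k(w_{k-1}+\delta)+C_2\alpha_k^2/t^2,$$
$$w_k\le(1-\lambda\alpha_k)w_{k-1}+C_2\alpha_k(u_{k-1}/m^2+\delta)+C_2\alpha_k^2/t^2.$$

Put $v_k=u_k+(2C_2/\lambda)w_k$ and $z_k=\delta+1/(kt^2)$. If $m\ge2C_2/\lambda$ and $\alpha_1\ge4/\lambda$, then
$$v_k\le(1-2/k)v_{k-1}+C'z_k/k.$$
In particular $v_1\le C'z_1$. For $k\ge2$ we have $(1-2/k)z_{k-1}\le(1-1/k)z_k$, so induction gives $v_K\le C'z_K$. ∎

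### A.2 Proof of Theorem 3.4

The claim about $(K,m)$-statistics follows from Lemma 4.4, since the quadratic form there is a $(K\binom m2,2)$-statistic.

Put $A=2\theta_1^2$, $B=\theta_2^2/c_0^2$ and $r=P^{-1/(4\nu+D)}$, so that $Pr^{4\nu}=r^{-D}=P^\gamma$. Optimizing over dilations of $\phi$ shows that
$$V_*=\inf\big\{A\|\phi\|_2^2+B\|(-\Delta)^s\phi\|_1^2:\ \phi\in\mathcal F,\ \phi(0)=1\big\}.\tag{9}$$
For $\rho=\hat k_0$ or $\rho=1/\hat k_0$, and a function or measure $F$ on $\mathbb R^{2D}$, define
$$\|F\|_\rho^2=(2\pi)^{-2D}\iint\frac{|\hat F(\omega,\omega')|^2}{\rho(\omega)\rho(\omega')}\,d\omega\,d\omega'.$$

**Lemma A.1 (Localization).** Let $h_r$ be real, even and continuous. Suppose they decay faster than every power, uniformly in $r\le1$, and converge locally uniformly to $\hat u$ as $r\to0$. Let $\zeta\in C_c^\infty$ be real, and put
$$\hat q_r(\omega)=\rho(\omega)h_r(r\omega),\qquad F_r(x,x')=\zeta(x)q_r(x-x')\zeta(x').$$
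Then $r^D\|F_r\|_\rho^2\to\|u\|_2^2\int\zeta^4$. If $\rho=1/\hat k_0$, then also $r^D\iint F_r(x,x')k_0(x-x')\,dx\,dx'\to u(0)\int\zeta^2$.

Fix a small $\eta>0$.

*Lower bound, step 1: a dual pair.* Fix a real even $\chi\in C_c^\infty$ equal to one near the origin. For a real Schwartz function $g_0$, define
$$\hat u=\chi-|\omega|^{2s}\hat g_0,\qquad\hat g=(1-\chi)|\omega|^{-2s}+\hat g_0.$$
These pairs $(u,g)$ form an affine subspace of $L^2\times C_0$. Let $d$ be its distance from the origin in the norm $(\|u\|_2^2/A+\|g\|_\infty^2/B)^{1/2}$.

By Hahn–Banach there are $\phi\in L^2$ and a finite measure $\mu$ such that $A\|\phi\|_2^2+B\|\mu\|_1^2\le1$ and $\int u\phi+\int g\,d\mu=d$ for every $g_0$. Independence of $g_0$ means that $\mu=(-\Delta)^s\phi$. Taking $g_0=0$ and using Parseval's identity gives $d=\phi(0)$. So $d^2\le1/V_*$ by (9). We can therefore fix $g_0$, even after symmetrization, with
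$$\|u\|_2^2/A+\|g\|_\infty^2/B\le(1+\eta)/V_*.\tag{10}$$

*Lower bound, step 2: splitting the kernel.* Define
$$h_r(w)=\chi(w)-(\kappa^2r^2+|w|^2)^s\hat g_0(w),\qquad\hat k_1(\omega)=\hat k_0(\omega)h_r(r\omega),\qquad k_2=k_0-k_1.$$
The Fourier transform of $r^{-2\nu}k_2(r\,\cdot)$ is $c_0[(1-\chi)(\kappa^2r^2+|w|^2)^{-s}+\hat g_0]$, which tends to $c_0\hat g$ in $L^1$. Hence $\|k_2\|_\infty=r^{2\nu}(c_0\|g\|_\infty+o(1))$.

Choose $\zeta$ equal to one on the cube with $\int\zeta^4\le1+\eta$, and let $F(x,x')=\zeta(x)k_1(x-x')\zeta(x')$. For a locally unbiased $(P,2)$-statistic $T$, Lemma 4.4 gives $\mathbf W$ with $\operatorname{tr}(\mathbf{WK})=1$, $\operatorname{tr}\mathbf W=0$ and at most $2P$ nonzero off-diagonal entries. Note that $\operatorname{tr}(\mathbf{WKWK})=\|\sum W_{ij}\delta_{(x_i,x_j)}\|_{1/\hat k_0}^2$. Parseval and Cauchy–Schwarz give
$$1=\sum_{i,j}W_{ij}F(x_i,x_j)+\sum_{i\ne j}W_{ij}k_2(x_i-x_j)\le\sqrt{\operatorname{tr}(\mathbf{WKWK})}\,\|F\|_{\hat k_0}+\sqrt{2P}\,\|\mathbf W\|_F\|k_2\|_\infty.$$
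By Cauchy–Schwarz again, together with (2), Lemma A.1 and (10),
$$\frac1{\operatorname{Var}T}\le\frac{\|F\|_{\hat k_0}^2}A+\frac{P\|k_2\|_\infty^2}{\theta_2^2}\le r^{-D}\,\frac{(1+\eta)^2+o(1)}{V_*}.$$
The $o(1)$ term does not depend on $T$ or on the inputs. So $\liminf P^\gamma V(P)\ge V_*$.

*Upper bound, step 1: a smooth profile.* The infimum (9) is unchanged if we require $\phi$ to be even with $\hat\phi\in C_c^\infty(\mathbb R^D\setminus\{0\})$. To see this, symmetrize $\phi$, write $\mu=(-\Delta)^s\phi$, and make three approximations.

1. Convolve with a nonnegative, even, band-limited approximate identity. Neither norm increases, $\phi(0)$ changes little, and $\mu$ becomes a band-limited $L^1$ function.
2. Multiply $\hat\phi$ by $1-\chi(\omega/\varepsilon)$. We have $\int\mu=0$, because $|\omega|^{-2s}\hat\mu\in L^2$. So the change in $\mu$ tends to zero in $L^1$ as $\varepsilon\to0$. The change in $\hat\phi$ tends to zero in $L^1$ and $L^2$. The spectrum now lies in an annulus.
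3. Approximate $\mu$ in $L^1$ by even $C_c^\infty$ functions, and apply a fixed smooth even Fourier cutoff that equals one on this annulus and is supported in a larger annulus. For such spectra, $\|\phi\|_2$ and $|\phi(0)|$ are bounded by a fixed multiple of $\|\mu\|_1$, so they converge too.

After normalizing, fix such a $\phi$ with $\phi(0)=1$ whose value in (9) is at most $V_*+\eta$.

*Upper bound, step 2: an ideal statistic.* Let $\hat q(\omega)=r^D\hat\phi(r\omega)/\hat k_0(\omega)$. Then $q$ is even, $\int q=0$, and $c_0r^{2s}q(r\,\cdot)\to\mu$ in the Schwartz space. In particular,
$$\beta:=\|q\|_1\sim r^{-2\nu}\|\mu\|_1/c_0.$$
Choose $\zeta\in C_c^\infty((0,1)^D)$ with $\int\zeta^2=1$ and $\int\zeta^4\le1+\eta$. Put $F(x,x')=\zeta(x)q(x-x')\zeta(x')$ and $Z=\iint F(x,x')f(x)f(x')\,dx\,dx'$. By Lemma A.1,
$$\mathbb EZ\to\theta_1,\qquad\operatorname{Var}Z=A\|F\|_{1/\hat k_0}^2\le(1+\eta+o(1))A\|\phi\|_2^2\,r^D.\tag{11}$$

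*Upper bound, step 3: sampling parallelograms.* Draw $x,v,v'$ independently from the densities $\zeta^2$, $2q^+/\beta$ and $2q^-/\beta$. Observe $y_1,\dots,y_4$ at $x,\ x+v,\ x+v+v',\ x+v'$, and set
$$Y=\tfrac\beta4(y_1-y_3)(y_2-y_4)=\tfrac\beta4(y_1y_2+y_4y_3-y_1y_4-y_2y_3).$$
Set $Y=0$ if a point falls outside the cube. Since $v,v'\to0$ in probability, this event has vanishing probability, and $\mathbb EY^2\le\beta^2(\theta_2^2+o(1))/4$.

The first two products have lag $v$ and the last two have lag $v'$. So $\mathbb E[Y\mid f]=\iint\tilde F(x,x')f(x)f(x')\,dx\,dx'$, where $\tilde F$ is supported on pairs of points in the cube. Apart from a truncation error of $L^1$ norm $o(\beta)$, it equals
$$\tfrac12\big(\zeta^2+\zeta^2*\tfrac{2q^-}\beta\big)(x)\,q^+(x'-x)-\tfrac12\big(\zeta^2+\zeta^2*\tfrac{2q^+}\beta\big)(x)\,q^-(x'-x).$$
Continuity of translations gives $\|F-\tilde F\|_1=o(\beta)$.

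To correct this difference, draw a pair $(x,x')$ with density proportional to $|F-\tilde F|$. Let $Y'$ be the product of its two responses times $\|F-\tilde F\|_1\operatorname{sign}(F-\tilde F)(x,x')$, with $Y'=0$ if $F=\tilde F$. Then $\mathbb EY'^2=o(\beta^2)$.

Let $T$ be the average of $\lfloor(1-\eta)P/4\rfloor$ copies of $Y$ plus the average of $\lfloor\eta P\rfloor$ copies of $Y'$. It uses at most $P$ pairs. All points are almost surely distinct, so the copies are independent given $f$, and $\mathbb E[T\mid f]=Z$. With (11),
$$\mathbb E(T-\mathbb EZ)^2\le\operatorname{Var}Z+\frac{\beta^2(\theta_2^2+o(1))}{(1-\eta)P}\le\frac{V_*+\eta+o(1)}{1-\eta}\,r^D.$$
Some realization of the points satisfies the same bound. For it, $T$ is a quadratic form with zero diagonal, so $\mathbb E_\theta T=a\theta_1$ for all $\theta$. The bound forces $a\to1$. The unbiased statistic $T/a$ then gives $\limsup P^\gamma V(P)\le(V_*+\eta)/(1-\eta)$. Let $\eta\to0$.

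*The exponential kernel.* Here $s=1$, $\gamma=1/3$ and $c_0=2\kappa$. Let $\phi(0)=1$, $a=\sup\phi'$ and $a'=-\inf\phi'$. The derivative has bounded variation and vanishes at infinity, so $\|\phi''\|_1\ge2(a+a')$. Also $\phi(x)\ge1-a|x|$ for $x<0$ and $\phi(x)\ge1-a'x$ for $x>0$, so $\|\phi\|_2^2\ge(1/a+1/a')/3$. Hence $\|\phi\|_2^2\|\phi''\|_1\ge8/3$, with equality for $\phi=(1-|x|)_+$. Thus $\Lambda^3=3/8$. ∎

## Appendix B. Proofs of Supporting Lemmas

**Proof of Lemma 4.1.** Rescale the cells to unit side. By (1), the covariance equals
$$\frac{(\kappa r)^{2\nu}}{\Gamma(\nu)}\int_0^\infty\tau^{\nu-1}e^{-\kappa^2r^2\tau}E_\tau(a,a')\,d\tau,\qquad E_\tau(a,a')=\iint e^{-|x-x'|^2/(4\tau)}a(dx)\,a'(dx').\tag{12}$$
Normalize so that $\|a\|_1=\|a'\|_1=1$, and let $d$ be the distance between the rescaled cells. Clearly $|E_\tau|\le1$.

Subtract Taylor polynomials of degree $L-1$, first in $x$ and then in $x'$. This bounds $|E_\tau|$ by derivatives of order $2L$ of the Gaussian, so $|E_\tau|\le C\tau^{-L}e^{-d^2/(8\tau)}$. For $d\le1$, use $\int\tau^{\nu-1}\min\{1,\tau^{-L}\}d\tau<\infty$. For $d>1$, use $\int\tau^{\nu-L-1}e^{-d^2/(8\tau)}d\tau=Cd^{2\nu-2L}$. ∎

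**Proof of Lemma 4.2.** Let $\mathbf W_j$ be the block of cell $j$, and let $\mathbf Q_j$ project onto the contrasts on its inputs. Then $\mathbf W_j=\mathbf Q_j\mathbf W_j\mathbf Q_j$. Lemma 4.1 and $\|\mathbf a\|_1\le\sqrt q\|\mathbf a\|_2$ give
$$\|\mathbf Q_j\mathbf K\mathbf Q_l\|_{\rm op}\le Cqr^{2\nu}(1+\rho_{jl})^{2\nu-2L},$$
where $\rho_{jl}r$ is the distance between the centres. Therefore
$$\operatorname{tr}(\mathbf{WKWK})\le C(qr^{2\nu})^2\sum_{j,l}(1+\rho_{jl})^{4\nu-4L}\|\mathbf W_j\|_F\|\mathbf W_l\|_F\le C(qr^{2\nu})^2\|\mathbf W\|_F^2.$$
The last step uses $4L-4\nu>D$, which makes the weights summable over $l$. Similarly, $\operatorname{tr}(\mathbf{WKW})=\sum_j\operatorname{tr}(\mathbf W_j\mathbf K\mathbf W_j)\le Cqr^{2\nu}\|\mathbf W\|_F^2$. Now apply (2). ∎

**Proof of Lemma 4.3.** Rescale the cell to the unit cube. The average of a fixed Lipschitz function over $\xi'$ differs from its integral by $O(1/R)$, uniformly in $p$ and in the points. So an orthonormal basis of the polynomials of degree less than $L$ has empirical Gram matrix $\mathbf I+O(1/R)$.

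For large $R$, the entries of $\mathbf I-\mathbf Q_{\xi'}$ are therefore $O(1/|\xi'|)$. The rows of $\mathbf Q_{\xi'}$ and $\mathbf Q_{\xi''}$ are then contrasts of bounded $\ell_1$ norm, and Lemma 4.1 gives $|M_{ij}|\le Cr^{2\nu}$.

Let $\psi$ be the Legendre polynomial of degree $L$ on $[0,1]$ in the first coordinate, so that $\psi(x)dx$ is a contrast on the cube. Put $\mathbf a'=\mathbf Q_{\xi'}(\psi(x_i))_{i\in\xi'}/|\xi'|$, and define $\mathbf a''$ likewise. Then $a_i'=(\psi(x_i)+O(1/R))/|\xi'|$. For each $\tau$, it follows that
$$E_\tau(\mathbf a',\mathbf a'')\to E_\tau(\psi,\psi)>0\qquad\text{as }R\to\infty,$$
uniformly over the point sets. Both sides are bounded by $C\min\{1,\tau^{-L}\}$.

Apply dominated convergence in (12), using $e^{-\kappa^2\tau}\le e^{-\kappa^2r^2\tau}\le1$. For a fixed large $R$, this gives $\mathbf a'^\top\mathbf M\mathbf a''=\mathbf a'^\top\mathbf K\mathbf a''\ge cr^{2\nu}$ for all $r\le1$. Since $\|\mathbf a'\|_2\|\mathbf a''\|_2\le C/p$, we get $\|\mathbf M\|_F\ge cpr^{2\nu}$. ∎

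**Proof of Lemma 4.4.** Let $\mathcal Q$ be the space of centred quadratic forms in $\mathbf y$, and $\mathcal Q_\xi$ the subspace of those in $\mathbf y_\xi$. The vector $\mathbf y$ is a linear function of $\mathbf y_\xi$ plus an independent centred Gaussian vector. So $\mathbb E[\,\cdot\mid\mathbf y_\xi]$ maps $\mathcal Q$ into $\mathcal Q_\xi$.

Let $\tilde\psi$ be the $L^2(\mathbb P_\theta)$ projection of $\psi(\mathbf y_\xi)$ onto $\mathcal Q_\xi$. For $q\in\mathcal Q$,
$$\mathbb E[(\psi-\tilde\psi)q]=\mathbb E\big[(\psi-\tilde\psi)\,\mathbb E[q\mid\mathbf y_\xi]\big]=0.$$
Hence the projection of $T$ onto $\mathcal Q$ is $\sum_k\tilde\psi_k$, a centred quadratic form with the stated support. Its variance is at most that of $T$.

Gaussian likelihood ratios are continuously differentiable in $L^2(\mathbb P_\theta)$ near $\theta$. So $\partial_{\theta_l}\mathbb E_\theta T=\mathbb E[TS_l]$, where $S_l$ is the score for $\theta_l$. Both scores lie in $\mathcal Q$, so the projection preserves these derivatives. ∎

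**Proof of Lemma A.1.** Define $G_r(w,\lambda)=\hat F_r(w/r,\lambda-w/r)/\sqrt{\rho(w/r)\rho(w/r-\lambda)}$. Fourier inversion for $q_r$ gives
$$G_r(w,\lambda)=(2\pi)^{-D}\int\frac{\rho(w/r-z)}{\sqrt{\rho(w/r)\rho(w/r-\lambda)}}\,h_r(w-rz)\,\hat\zeta(z)\,\hat\zeta(\lambda-z)\,dz.$$
For $w\ne0$ the ratio tends to one, and it is always at most $C(1+|z|)^{2s}(1+|\lambda|)^s$. For every $j$ we also have $|h_r(w-rz)|\le C_j(1+|w|)^{-j}(1+|z|)^j$.

Since $\hat\zeta$ is a Schwartz function, $G_r(w,\lambda)\to\hat u(w)\widehat{\zeta^2}(\lambda)$, and $|G_r|$ is bounded by a fixed multiple of $(1+|w|)^{-D-1}(1+|\lambda|)^{-D-1}$. The two quantities in the lemma equal $(2\pi)^{-2D}\iint|G_r|^2$ and $(2\pi)^{-D}\int G_r(w,0)\,dw$. Dominated convergence and Parseval's identity finish the proof. ∎
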